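\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Exponent in the On-Average Stability of\\ Non-convex Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the growth rate of the expected generalization error of Stochastic Gradient Descent (SGD) on bounded, Lipschitz, smooth, non-convex losses, for $T\le m$ steps of size $c/t$ on $m$ examples.
The bounds of Hardt, Recht and Singer, and of Kuzborskij and Lampert, have the form $T^{q/(1+q)}/m$, where $q$ is $c$ times a measure of curvature.
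We show that when the Hessian is Lipschitz, as the latter authors assume, the exponent drops to $q/(1+q+\min\{q,1/2\})$, up to an arbitrarily small loss.
Only the negative curvature of the population risk enters our $q$, and $c$ is unrestricted.
Lower bounds on the generalization error show that the new exponent is optimal for every $q>0$, and that the old one is optimal if the assumption on the Hessian is dropped.
For a full pass with $q=1$, the worst-case rate is thus $m^{-3/5+o(1)}$ instead of $m^{-1/2}$.
\end{abstract}

\section{Introduction}
Non-convex models trained by \emph{stochastic gradient descent} (SGD) often have far more parameters than training examples, so one would like guarantees that do not involve the dimension.
\emph{Algorithmic stability}~\cite{BE} provides them by measuring how much the output reacts when one example is replaced.
For $\beta$-smooth losses and step sizes $c/t$, Hardt, Recht and Singer~\cite{HRS} obtained in this way a generalization bound of order $T^{q/(1+q)}/m$ with $q=c\beta$.
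Kuzborskij and Lampert~\cite{KL} studied a single pass on losses with Lipschitz Hessians.
For $c=O(1/\ln^2T)$, they replaced $\beta$ by a quantity that depends on the distribution and on the initialization.

Both arguments follow one perturbed example and allow its effect to grow at the largest possible rate.
The generalization error, however, is an average over all examples, and these arguments do not ask whether all the effects can grow that fast together.

\textbf{Our main result} is that they cannot when the Hessian is Lipschitz.
We prove that the exponent $q/(1+q)$ can be replaced by any number larger than
\begin{equation}\label{eq:kappa}
\kappa(q):=\frac{q}{1+q+\min\{q,1/2\}}=\max\Big\{\frac{q}{1+2q},\ \frac{2q}{3+2q}\Big\}.
\end{equation}
This holds for every $c>0$ with $q=c\lambda$, where $\lambda\le\beta$ bounds the negative curvature of the population risk in the region visited by SGD.
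Since $\kappa(q)<q/(1+q)$ for all $q>0$, the gain is a power of $T$ even when $\lambda=\beta$.

We also construct learning problems whose generalization error attains the exponent $\kappa(q)$, again up to an arbitrarily small loss.
A variant without control of the third derivative attains $q/(1+q)$.
The regularity of the Hessian therefore changes the true worst-case rate.

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:stab} and~\ref{sec:data} fix the setting.
Section~\ref{sec:results} states the results: the main upper bound is Theorem~\ref{thm:main} and the lower bounds are in Theorem~\ref{thm:lower}.
Section~\ref{sec:concl} discusses what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}
The link between stability and generalization was developed in~\cite{BE}, and its on-average form in~\cite{SSSS}.
For SGD, the works closest to ours are~\cite{HRS} and~\cite{KL}.
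Later analyses brought in the variance of the gradients~\cite{ZLZ}, the empirical risk along the trajectory~\cite{LY}, and the geometry of the noise under strong convexity or gradient dominance~\cite{VFKR}.
For homogeneous networks, larger step sizes are possible, with a bound that again has the form $T^{q/(1+q)}/m$~\cite{Ma}.
Two ingredients of our analysis come from this literature.
Lei and Ying~\cite{LY} showed that a mean-square recursion needs convexity only of the averaged objective.
The smallest Hessian eigenvalue was used to control the stability of gradient descent in~\cite{RR,RK}.

Less is known about lower bounds.
Zhang et al.~\cite{Zhang} give lower bounds on uniform stability and leave the on-average case open.
Nikolakakis et al.~\cite{NKK} prove an $O(T^{c\beta}/m)$ upper bound for general batch schedules and a lower bound for non-Lipschitz losses.
They list a lower bound for Lipschitz, smooth, non-convex losses as open.
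Theorem~\ref{thm:lower} answers these questions for bounded losses and a single pass.
The arXiv version of~\cite{Zhang} also states an upper bound for $T>m$, which we discuss in Section~\ref{sec:tight}.

Our proofs borrow from other areas as well.
We use the quadratic form of the Efron--Stein inequality~\cite{ES} and test its Laplacian against a truncated function, as is done for elliptic equations in~\cite{BG}.
That a second derivative can halve a growth exponent, with constants absorbed by long time blocks, is familiar from Yomdin's theorem on volume growth~\cite{Yomdin}. We do not use that theorem, and our argument is free of the dimension.
The idea of storing the sample in the iterate comes from lower bounds in non-smooth convex optimization~\cite{KLMS,SSK}, and our constructions use the product feature map of~\cite{SS}.

\section{Stability of Stochastic Gradient Descent}\label{sec:stab}
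\subsection{Definitions}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm and the operator norms it induces.
The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d.\ from a distribution $\sD$.
A non-negative loss $f(w,z)$, with $w\in\R^d$, defines the risk, which we assume finite, and the empirical risk:
\[
R(w)=\E_{z\sim\sD}f(w,z),\qquad \widehat R_S(w)=\frac1m\sum_{j=1}^mf(w,z_j).
\]
Let $R^\star=\inf_wR(w)$.
The loss is \emph{$L$-Lipschitz}, is \emph{$\beta$-smooth}, or has a \emph{$\rho$-Lipschitz Hessian} if for every $z$ the map $f(\cdot,z)$, $\nabla f(\cdot,z)$, or $\nabla^2f(\cdot,z)$, respectively, is Lipschitz with that constant.

As in~\cite{KL}, SGD draws $T\le m$ indices $j_1,\dots,j_T$ uniformly from $[m]$ without replacement.
From a fixed $w_1$ it iterates
\[
w_{t+1}=w_t-\alpha_t\nabla f(w_t,z_{j_t})
\]
and returns $A_S=w_{T+1}$. Throughout, $r:=\E R(A_S)$.

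\subsection{On-Average Stability and Generalization}
\begin{definition}[On-average stability~\cite{KL}]
Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent $z\sim\sD$. The on-average stability of SGD is
\[
\epsilon(\sD,w_1):=\max_{j\in[m]}\E\big[f(A_S,z)-f(A_{S^{(j)}},z)\big],
\]
where the expectation is over $S$, $z$ and the indices.
\end{definition}
For our version of SGD this number \emph{equals} the expected generalization error $\E[R(A_S)-\widehat R_S(A_S)]$; see Lemma~\ref{lem:reduce}.
The main non-convex theorem of~\cite{KL} concerns losses in $[0,1]$ with all three regularity properties above. It states that
\begin{equation}\label{eq:KL}
\epsilon(\sD,w_1)\le\frac{1+\frac1{c\gamma}}{m}(2cL^2)^{\frac1{1+c\gamma}}(rT)^{\frac{c\gamma}{1+c\gamma}}
\quad\text{if}\quad \alpha_t=\frac ct,\ \ c\le\min\Big\{\frac1\beta,\frac1{16\beta^2\ln^2T}\Big\}.
\end{equation}
Up to logarithmic factors, $\gamma=\min\{\beta,\ \E_z\|\nabla^2f(w_1,z)\|+\rho(c\sigma+\sqrt{c(R(w_1)-R^\star)})\}$, where $\sigma^2$ bounds the variance of the gradients.

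\section{Data-dependent Noise and Curvature}\label{sec:data}
Apart from $r$, our bounds depend on $\sD$ and $w_1$ through two numbers. The first is any $\sigma$ such that, for a fresh example $z$,
\[
\E\|\nabla f(w_t,z)-\nabla R(w_t)\|^2\le\sigma^2\qquad\text{for all }t\le T+1.
\]
For an $L$-Lipschitz loss we always take $\sigma\le L$. The second number plays the role of $\gamma$.
\begin{definition}[Negative curvature]
Let $f$ be $\beta$-smooth. We call $\lambda\in[0,\beta]$ a negative curvature bound if $R+\frac\lambda2\|\cdot\|^2$ is convex on some convex set $\sW$ with non-empty interior that almost surely contains $w_1,\dots,w_{T+1}$.
\end{definition}
The choice $\lambda=\beta$ is always valid.
Positive curvature does not contribute to $\lambda$, and neither does negative curvature of individual losses that cancels in the mean.

\section{Main Results}\label{sec:results}
\subsection{Convex Losses}
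We begin with an elementary bound. It combines the non-expansiveness of convex updates~\cite{HRS} with a second-order expansion of the kind used in~\cite{LY,VFKR}.
\begin{theorem}\label{thm:convex}
If $f$ is convex and $\beta$-smooth and $\alpha_t\le1/\beta$ for all $t$, then
$\epsilon(\sD,w_1)\le\frac{3\sigma^2}{m}\sum_{t=1}^T\alpha_t$.
\end{theorem}
For $\alpha_t=c/\sqrt t$ this is at most $6c\sigma^2\sqrt T/m$.
Thus neither the Lipschitz constant nor the term involving $R(w_1)-R^\star$ in the convex bound of~\cite{KL} is needed.

\subsection{Non-convex Losses}
From now on $f$ takes values in $[0,1]$ and is $L$-Lipschitz and $\beta$-smooth. The step sizes are $\alpha_t=c/t$ with any $c>0$, and $q:=c\lambda$ for a negative curvature bound $\lambda$.
We first record what can be obtained by following one example at a time.
\begin{theorem}\label{thm:first}
Let $b=\sqrt2\,e^{c^2\beta^2/2}cL\sigma$. Then
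\[
\epsilon(\sD,w_1)\le\frac1m\sum_{i=1}^T\min\Big\{r,\ \frac bi\Big(\frac Ti\Big)^q\Big\}
\le\frac{1+\frac1q}{m}\,b^{\frac1{1+q}}(rT)^{\frac q{1+q}},
\]
where the second inequality requires $q>0$.
\end{theorem}
Up to a constant, this contains~\eqref{eq:KL} once $\beta\ln T\ge1/4$.
The condition on $c$ in~\eqref{eq:KL} then gives $T^q\le e^{1/4}$, so the $i$-th summand is at most $\min\{r,3cL\sigma/i\}$.
The second inequality of the theorem is valid for arbitrary positive $b$ and $q$.
It therefore yields~\eqref{eq:KL}, with $3cL\sigma$ in place of $2cL^2$, for \emph{every} $\gamma>0$.
Curvature starts to affect the rate only for larger $c$, such as a constant, and this is where our main theorem gains.

\begin{theorem}[Main theorem]\label{thm:main}
Assume in addition that $f$ has a $\rho$-Lipschitz Hessian.
For every $\delta>0$ there is a constant $C$, depending only on $c,L,\beta,\rho,\delta$, such that for all $T\le m$,
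\[
\epsilon(\sD,w_1)\le\frac{C\,T^{\delta}}{m}\cdot
\begin{cases}
T^{\frac q{1+2q}}&\text{if }0\le q\le1/2,\\[3pt]
r^{\frac{2q-1}{2q+3}}\;T^{\frac{2q}{3+2q}}&\text{if }q>1/2.
\end{cases}
\]
In particular, $\epsilon(\sD,w_1)\le C\,T^{\kappa(q)+\delta}/m$ in every dimension.
\end{theorem}
For example, with $c=1/\beta$ and $T=m$ the generalization error is $O(m^{-3/5+\delta})$ for every distribution, whereas~\cite{HRS} gives $O(m^{-1/2})$.
With $c=1/(2\beta)$ the rate improves from $m^{-2/3}$ to $m^{-3/4+\delta}$.
The theorem is a statement about rates: our $C$ is doubly exponential in $1/\delta$, so Theorem~\ref{thm:first} is the one to evaluate numerically.

The gain arises as follows.
Consider a block of steps that can stretch a perturbation by a factor $\Lambda$.
The usual argument lets the sum of the squared perturbations caused by a group of examples grow by $\Lambda^2$.
Summation by parts bounds this growth in terms of the distance that SGD moves and the \emph{vector sum} of the perturbations.
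Up to a second-order error, the vector sum obeys the linearized dynamics, so it grows only by $\Lambda$.
Hence on blocks where SGD moves little, the squared perturbations grow by $O(\Lambda)$.
Because the risk is bounded, with high probability all but a bounded number of blocks are of this kind.

The rate persists over any fixed number of epochs.
\begin{cor}\label{cor:epochs}
Under the conditions of Theorem~\ref{thm:main} with $T=m$, continue SGD with step sizes $c/t$ until it has made $k$ passes, each in a data-independent order.
The expected generalization error is then at most $C'm^{\kappa(q)-1+\delta}$, where $C'$ depends only on $k,c,L,\beta,\rho,\delta$.
\end{cor}

\subsubsection{Tightness of Non-convex Bounds}\label{sec:tight}
We normalize $\lambda=\beta=1$, so that $c=q$.
\begin{theorem}\label{thm:lower}
For all $q,\delta>0$ there are $\rho$ and $T_0$ such that the following holds whenever $m\ge T\ge T_0$, for SGD with $\alpha_t=q/t$ and $w_1=0$.
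\begin{enumerate}
\item[(a)] There are a dimension $d$, a distribution $\sD$, and a $1$-Lipschitz, $1$-smooth loss with values in $[0,1]$ and a $\rho$-Lipschitz Hessian such that
\[
\E\big[R(A_S)-\widehat R_S(A_S)\big]\ge T^{\kappa(q)-\delta}/m.
\]
\item[(b)] Without the requirement on the Hessian, the same holds with $q/(1+q)$ in place of $\kappa(q)$.
\end{enumerate}
\end{theorem}
Since $\rho$ does not depend on $T$, part (a) shows that the exponent in Theorem~\ref{thm:main} cannot be lowered for any $q$.
Part (b) shows the same for Theorem~\ref{thm:first}, and for the bound of~\cite{HRS} within one pass.

The arXiv version of~\cite{Zhang} states a uniform stability bound $O(T^{c\beta}/m^{1+c\beta})$ for permutation SGD with $T>m$, which would be $O(1/m)$ at $T=m+1$.
Step $m+1$ changes the generalization error by at most $2cL^2/m$.
Theorem~\ref{thm:lower} with $T=m$ therefore shows that this bound cannot hold as stated for $T$ close to $m$, and we do not use it as a baseline.

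\subsection{Application to Transfer Learning}
When SGD starts from a hypothesis trained on a related task, one wants a guarantee in terms of that hypothesis.
\begin{cor}\label{cor:init}
Under the conditions of Theorem~\ref{thm:main}, let $c\le1/\beta$, and let $\bar\sigma>0$ satisfy $\|\nabla f(w,z)-\nabla R(w)\|\le\bar\sigma$ for all $w,z$.
Put $\tau=c(1+\ln T)$. Then Theorems~\ref{thm:first} and~\ref{thm:main} hold with
\[
\lambda=\min\Big\{\beta,\ \Big[-\lambda_{\min}\big(\nabla^2R(w_1)\big)+\rho\Big(2\bar\sigma\tau+\sqrt{2\tau(R(w_1)-R^\star)}\Big)\Big]_+\Big\}.
\]
\end{cor}
This has the shape of $\gamma$ in~\eqref{eq:KL}, with a uniform noise bound in place of $\sigma$.
The expected Hessian norm is replaced by $-\lambda_{\min}(\nabla^2R(w_1))$, which is never larger and may be negative.
A starting point in a sharp convex basin of the target risk is thus not penalized in the exponent.
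The corollary is informative when the noise and the initial excess risk are small enough to offset the growth of $\tau$.

\section{Conclusions and Future Work}\label{sec:concl}
We have identified the optimal exponent of the generalization error of single-pass SGD with step sizes $c/t$.
It is $q/(1+q)$ for bounded, Lipschitz, smooth losses, and $\kappa(q)$ if the Hessian is Lipschitz too.

Several questions remain.
We do not know whether $T^\delta$ can be replaced by a power of $\ln T$, or whether the dependence on $r$ is optimal.
Our constructions for $q>1/2$ and for Theorem~\ref{thm:lower}(b) use dimension exponential in $T^3$, so better rates may hold in moderate dimension.
It is also open whether bounds on higher derivatives lower the exponent further, and what happens when the number of passes grows with $m$.

\appendix
\section{Proofs}
\subsection{Preliminaries}
Given the indices, the visited examples are i.i.d. We relabel them $z_1,\dots,z_T$ in the order of their use, and take independent copies $z_1',\dots,z_T'$.
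For a function $X$ of $z_1,\dots,z_T$, let $X^i$ be its value when $z_i$ is replaced by $z_i'$, and let $D_iX=X-X^i$.
We write $\E'$ for expectation over the copies only, and $\sF_t$ for the $\sigma$-field generated by $z_1,\dots,z_t$ and all the copies. Put
\[
G_t(w)=w-\alpha_t\nabla f(w,z_t),\qquad \xi_t=\nabla f(w_t,z_t)-\nabla R(w_t).
\]
The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le\sigma^2$.
We have $D_iw_t=0$ for $t\le i$, and
\begin{equation}\label{eq:kick}
D_iw_{i+1}=-\alpha_i\big(\nabla f(w_i,z_i)-\nabla f(w_i,z_i')\big),\qquad \E\|D_iw_{i+1}\|^2\le2\sigma^2\alpha_i^2 .
\end{equation}
Finally, define
\[
g_i=\E\big[f(w_{T+1},z_i')-f(w^i_{T+1},z_i')\big]=\E\big[R(w_{T+1})-f(w_{T+1},z_i)\big].
\]
The second equality follows by exchanging $z_i$ and $z_i'$ in the second term.

\begin{lemma}\label{lem:reduce}
$\epsilon(\sD,w_1)=\E[R(A_S)-\widehat R_S(A_S)]=\frac1m\sum_{i=1}^Tg_i$.
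\end{lemma}
\begin{proof}
For each $i\le T$, a fixed index $j\in[m]$ is visited at step $i$ with probability $1/m$. If it is never visited, then $A_S=A_{S^{(j)}}$.
So every term of the maximum defining $\epsilon$ equals $\frac1m\sum_ig_i$.
In the generalization error, the example visited at step $i$ contributes $g_i/m$. Unvisited examples are independent of the output and contribute zero.
\end{proof}

\subsection{Convex Losses}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $w=w_{T+1}$. Since $w$ and $w^i$ have the same law, we may replace $f$ by $f-R$ in the definition of $g_i$.
Convexity of $f$ and smoothness of $R$ then give
\[
g_i\le\E\ip{\nabla f(w,z_i')-\nabla R(w)}{D_iw}+\tfrac\beta2\E\|D_iw\|^2 .
\]
A gradient step of size at most $2/\beta$ on a convex $\beta$-smooth function is non-expansive~\cite{HRS}.
Hence $\E\|D_iw\|^2\le2\sigma^2\alpha_i^2$ by~\eqref{eq:kick}.
As $z_i'$ is independent of $w$, Cauchy--Schwarz yields $g_i\le\sqrt2\sigma^2\alpha_i+\beta\sigma^2\alpha_i^2\le3\sigma^2\alpha_i$. Now apply Lemma~\ref{lem:reduce}.
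\end{proof}

\subsection{Non-convex Losses}
Let $\bar g_i=\E\min\{1,L\|D_iw_{T+1}\|\}$. Since $f\in[0,1]$ is $L$-Lipschitz,
\begin{equation}\label{eq:gbar}
g_i\le\min\{r,\bar g_i\}.
\end{equation}
We first bound the expansion over a block of steps.

\begin{lemma}\label{lem:block}
Let $1\le i\le t\le t'\le T$, let $\Phi=G_{t'}\circ\dots\circ G_{t+1}$, and let $\Lambda_{t,t'}=e^{c^2\beta^2/(2t)}(t'/t)^q$.
\begin{enumerate}
\item[(a)] $\E[\|D_iw_{t'+1}\|^2\mid\sF_t]\le\Lambda_{t,t'}^2\|D_iw_{t+1}\|^2$.
\item[(b)] If the Hessian is $\rho$-Lipschitz, then $\E[\|\nabla\Phi(w_{t+1})h\|^2\mid\sF_t]\le\Lambda_{t,t'}^2\|h\|^2$ for every $\sF_t$-measurable vector $h$.
Moreover, the Jacobian $\nabla\Phi$ is Lipschitz with constant $\rho c\ln(t'/t)\,(t'/t)^{2c\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $w,v\in\sW$, expanding the square gives
\begin{align*}
\E\|G_k(w)-G_k(v)\|^2&\le(1+\beta^2\alpha_k^2)\|w-v\|^2-2\alpha_k\ip{\nabla R(w)-\nabla R(v)}{w-v}\\
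&\le(1+2\lambda\alpha_k+\beta^2\alpha_k^2)\|w-v\|^2 .
\end{align*}
For $k>t$, the points $w_k$ and $w_k^i$ are $\sF_{k-1}$-measurable and lie in $\sW$ almost surely, while $z_k$ is independent of $\sF_{k-1}$.
Iterating, and using $\sum_{k=t+1}^{t'}k^{-1}\le\ln(t'/t)$ and $\sum_{k>t}k^{-2}\le1/t$, proves (a).

In (b) we have $\nabla^2R\succeq-\lambda I$ on the interior of $\sW$, and by continuity on all of $\sW$.
Thus $\E\|\nabla G_k(w)h\|^2\le(1+2\lambda\alpha_k+\beta^2\alpha_k^2)\|h\|^2$ for fixed $w\in\sW$ and $h$. The chain rule and the same iteration give the first claim.

For the second, let $P=\prod_{k=t+1}^{t'}(1+\beta\alpha_k)\le(t'/t)^{c\beta}$.
Trajectories started at any $w$ and $v$ stay within distance $P\|w-v\|$ during the block.
So the $k$-th factors of $\nabla\Phi(w)$ and $\nabla\Phi(v)$ differ by at most $\rho\alpha_kP\|w-v\|$.
Exchanging the factors one at a time gives $\|\nabla\Phi(w)-\nabla\Phi(v)\|\le\rho P^2\|w-v\|\sum_k\alpha_k$.
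\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By~\eqref{eq:kick} and Lemma~\ref{lem:block}(a) with $t=i$ and $t'=T$,
\begin{equation}\label{eq:single}
\bar g_i\le\frac bi\Big(\frac Ti\Big)^q .
\end{equation}
Together with~\eqref{eq:gbar} and Lemma~\ref{lem:reduce}, this is the first inequality.
For the second we may assume $r,b>0$.
The sum is at most $\int_0^\infty\min\{r,bT^qx^{-1-q}\}\,dx=(1+1/q)rx_0$, where $x_0=(bT^q/r)^{1/(1+q)}$.
\end{proof}

\subsubsection{Joint Growth of Perturbations}
We now assume the conditions of Theorem~\ref{thm:main}.
The letter $C$ denotes constants that depend only on $c,L,\beta,\rho,\delta$; recall that $q\le c\beta$ and $\sigma\le L$.
Fix an integer $n$ with $\max\{1,c^2\beta^2\}\le n<T$. We treat together the examples in the group
\[
I=\{n+1,\dots,n'\},\qquad n'=\min\{2n,T\}.
\]

A \emph{weight system at time} $t\ge n'$ is a family $\omega=(\omega_i)_{i\in I}$, where $\omega_i\in[0,1]$ is a function of $z_1,\dots,z_t,z_i'$ that is invariant under exchanging $z_i$ and $z_i'$.
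For a bounded vector-valued function $X$ of $z_1,\dots,z_T$, define its energy and its Laplacian by
\[
\sE_\omega(X)=\sum_{i\in I}\E\big[\omega_i\|D_iX\|^2\big],\qquad
\Delta_\omega X=\sum_{i\in I}\E'\big[\omega_iD_iX\big].
\]
The energy is a number and the Laplacian is a random vector. The subscript $1$ means that all weights equal one.
Exchanging $z_i$ and $z_i'$ shows that $\E[\omega_i\ip{D_iX}{Y^i}]=-\E[\omega_i\ip{D_iX}{Y}]$ for any other such function $Y$. This gives the summation by parts formula
\begin{equation}\label{eq:parts}
\sum_{i\in I}\E\big[\omega_i\ip{D_iX}{D_iY}\big]=2\,\E\ip{\Delta_\omega X}{Y}.
\end{equation}

Just after the group has been processed, both quantities are small. For the Laplacian this is due to martingale cancellation.
\begin{lemma}\label{lem:start}
$\sE_1(w_{n'+1})\le C/n$ and $\E\|\Delta_1w_{n'+1}\|\le C/\sqrt n$.
\end{lemma}
\begin{proof}
By~\eqref{eq:kick} and Lemma~\ref{lem:block}(a), $\E\|D_iw_t\|^2\le C/n^2$ for $i\in I$ and $t\le n'+1$. So $\sE_1(w_t)\le C/n$ for these $t$.
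Let $t\in I$. Use Taylor's formula for $G_t$ at $w_t$ in the terms with $i<t$, and~\eqref{eq:kick} in the term with $i=t$. This gives
\[
\Delta_1w_{t+1}=\Delta_1w_t-\alpha_t\nabla^2f(w_t,z_t)\Delta_1w_t-\alpha_t\xi_t+e_t,
\qquad \E\|e_t\|\le\tfrac12\rho\alpha_t\sE_1(w_t)\le C/n^2 .
\]
We have $\Delta_1w_{n+1}=0$ and $\E\|\sum_{k=n+1}^t\alpha_k\xi_k\|\le c\sigma/\sqrt n$. Summing the recursion therefore yields
\[
\E\|\Delta_1w_{t+1}\|\le\frac C{\sqrt n}+\beta\sum_{k=n+1}^t\alpha_k\E\|\Delta_1w_k\| .
\]
Since $\sum_{k\in I}\alpha_k\le c\ln2$, the discrete Gr\"onwall inequality finishes the proof.
\end{proof}

Next we cut the remaining steps into blocks. Set
\[
M=\lceil63^{1/\delta}\rceil,\qquad \Lambda=2M^q,\qquad H=\rho cM^{2c\beta}\ln M,\qquad s=\frac1{1+H}.
\]
For $0\le k\le k_*:=\lceil\log_M(T/n')\rceil$ let $t_k=\min\{M^kn',T\}$ and $x_k=w_{t_k+1}$. Thus $x_0=w_{n'+1}$ and $x_{k_*}=w_{T+1}$.
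For $k<k_*$, block $k$ consists of the steps $t_k<t\le t_{k+1}$, and its displacement is $u_k=x_{k+1}-x_k$.
Because $t_k\ge c^2\beta^2$, Lemma~\ref{lem:block} holds on each block with expansion factor $\Lambda$ and with an $H$-Lipschitz Jacobian.

To single out small displacements we use the $(1/s)$-Lipschitz cutoff
\[
\chi(u)=\min\{1,(2-\|u\|/s)_+\},
\]
which equals $1$ for $\|u\|\le s$ and $0$ for $\|u\|\ge2s$.
Let $\Pi$ be the projection onto the closed ball of radius $3s$ about the origin.

\begin{lemma}\label{lem:cutoff}
For all $u,v\in\R^d$, both $\min\{\chi(u),\chi(v)\}\|u-v\|^2$ and $s|\chi(u)-\chi(v)|\,\|u-v\|$ are at most $\ip{u-v}{\Pi(u)-\Pi(v)}$.
\end{lemma}
\begin{proof}
The inner product is non-negative, since projections onto convex sets are monotone.
This settles the case $\chi(u)=\chi(v)=0$, so by symmetry assume $\|u\|<2s$.
If $\|v\|\le3s$, the inner product is $\|u-v\|^2$ and both claims follow.
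If $\|v\|>3s$, the first quantity vanishes. With $\bar v=\Pi(v)$ we then have
\[
\ip{v-u}{\bar v-u}=\|\bar v-u\|^2+\ip{v-\bar v}{\bar v-u}\ge s\|\bar v-u\|+s\|v-\bar v\|\ge s\|v-u\|,
\]
because $\|\bar v\|=3s$ and $v-\bar v$ is a positive multiple of $\bar v$. Finally, $|\chi(u)-\chi(v)|\le1$.
\end{proof}

We discount a pair of trajectories whenever one of them moves far. Define $\omega^{(0)}_i=1$ and
\begin{equation}\label{eq:weights}
\omega_i^{(k+1)}=\omega_i^{(k)}\Big(\frac1\Lambda+\Big(1-\frac1\Lambda\Big)\min\{\chi(u_k),\chi(u_k^i)\}\Big).
\end{equation}
Exchanging $z_i$ and $z_i'$ exchanges $u_k$ and $u_k^i$, so $\omega^{(k)}$ is a weight system at time $t_k$.
The next lemma is the central step: the growth factor is of order $M^q$, where Lemma~\ref{lem:block} alone would give $M^{2q}$.

\begin{lemma}\label{lem:key}
Let $V_k=\sE_{\omega^{(k)}}(x_k)+s\,\E\|\Delta_{\omega^{(k)}}x_k\|$. Then $V_{k+1}\le63M^qV_k$ for $k<k_*$.
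\end{lemma}
\begin{proof}
Abbreviate $x=x_k$, $y=x_{k+1}$, $u=y-x$, $\omega=\omega^{(k)}$, $\omega^+=\omega^{(k+1)}$, $V=V_k$, and $\chi_i=\min\{\chi(u),\chi(u^i)\}$.
Let $\Phi$ be the map of the block, so that $y=\Phi(x)$ and $y^i=\Phi(x^i)$ for $i\in I$.
The variables $\omega_i$, $D_ix$ and $\Delta_\omega x$ are $\sF_{t_k}$-measurable. All sums below run over $i\in I$.

\paragraph{1) Linearization.}
By Taylor's formula, $\|D_iy-\nabla\Phi(x)D_ix\|\le\frac H2\|D_ix\|^2$.
The matrix $\nabla\Phi(x)$ depends neither on $i$ nor on the copies, so
\[
\E\|\Delta_\omega y-\nabla\Phi(x)\Delta_\omega x\|\le\tfrac H2\sE_\omega(x).
\]
Lemma~\ref{lem:block}(b) and $sH\le1$ give
\begin{equation}\label{eq:lin}
s\,\E\|\Delta_\omega y\|\le\Lambda s\,\E\|\Delta_\omega x\|+\tfrac12\sE_\omega(x)\le\Lambda V .
\end{equation}

\paragraph{2) Summation by parts.}
Apply~\eqref{eq:parts} with $X=u$ and $Y=\Pi(u)$. Since $\|\Pi(u)\|\le3s$ and $\Delta_\omega u=\Delta_\omega y-\Delta_\omega x$, we get from~\eqref{eq:lin} that
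\begin{equation}\label{eq:Q}
Q:=\sum_i\E\big[\omega_i\ip{D_iu}{D_i\Pi(u)}\big]\le6s\,\E\|\Delta_\omega u\|\le6(\Lambda+1)V .
\end{equation}

\paragraph{3) The new energy.}
We have $\omega_i^+\le\omega_i/\Lambda+\omega_i\chi_i$.
For the first part use Lemma~\ref{lem:block}(a). For the second use $\|D_iy\|^2\le2\|D_ix\|^2+2\|D_iu\|^2$ and Lemma~\ref{lem:cutoff}. Then
\begin{equation}\label{eq:newE}
\sE_{\omega^+}(y)\le(\Lambda+2)\sE_\omega(x)+2\sum_i\E\big[\omega_i\chi_i\|D_iu\|^2\big]\le(\Lambda+2)V+2Q .
\end{equation}

\paragraph{4) The new Laplacian.}
The number $\theta=1/\Lambda+(1-1/\Lambda)\chi(u)\in[0,1]$ depends neither on $i$ nor on the copies, and $|\omega_i^+-\theta\omega_i|\le\omega_i|D_i\chi(u)|$. Hence
\[
s\,\E\|\Delta_{\omega^+}y\|\le s\,\E\|\Delta_\omega y\|+\sum_i\E\big[\omega_i\,s|D_i\chi(u)|\,(\|D_ix\|+\|D_iu\|)\big].
\]
Now $s|D_i\chi(u)|\le\|D_iu\|$, and $\E[\|D_iu\|\mid\sF_{t_k}]\le(\Lambda+1)\|D_ix\|$ by Lemma~\ref{lem:block}(a).
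So the terms containing $\|D_ix\|$ sum to at most $(\Lambda+1)\sE_\omega(x)$.
The remaining terms of the sum add up to at most $Q$, by Lemma~\ref{lem:cutoff}. With~\eqref{eq:lin},
\begin{equation}\label{eq:newB}
s\,\E\|\Delta_{\omega^+}y\|\le(2\Lambda+1)V+Q .
\end{equation}
Adding~\eqref{eq:newE} and~\eqref{eq:newB} and inserting~\eqref{eq:Q} gives $V_{k+1}\le21(\Lambda+1)V\le63M^qV$.
\end{proof}

To remove the weights, we show that few blocks are discounted. The proof uses the usual descent argument for non-convex SGD~\cite{GL}.
\begin{lemma}\label{lem:few}
Let $B=\#\{k<k_*:\|u_k\|>s\}$. There is $B_0$, depending only on $c,L,\beta,\rho,\delta$, such that $\Prob(B>B_0)\le C/n$.
\end{lemma}
\begin{proof}
By smoothness,
$R(w_{t+1})\le R(w_t)-\alpha_t\|\nabla R(w_t)\|^2-\alpha_t\ip{\nabla R(w_t)}{\xi_t}+\frac12\beta L^2\alpha_t^2$.
Summing over $n'<t\le T$ and using $R\in[0,1]$,
\[
\sum_t\alpha_t\|\nabla R(w_t)\|^2\le1+\tfrac12\beta c^2L^2+|Z|,\qquad Z:=\sum_t\alpha_t\ip{\nabla R(w_t)}{\xi_t}.
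\]
Let $\zeta_k$ be the sum of $\alpha_t\xi_t$ over block $k$.
Orthogonality of martingale differences gives $\E Z^2\le c^2L^2\sigma^2/n$ and $\E\sum_k\|\zeta_k\|^2\le c^2\sigma^2/n$.
So with probability at least $1-C/n$, both $|Z|\le1$ and $\sum_k\|\zeta_k\|^2\le1$.
The step sizes in one block sum to at most $c\ln M$. On the above event, Cauchy--Schwarz therefore gives
\[
s^2B\le\sum_k\|u_k\|^2\le2c\ln M\sum_t\alpha_t\|\nabla R(w_t)\|^2+2\sum_k\|\zeta_k\|^2\le c(4+\beta c^2L^2)\ln M+2 .
\]
Take $B_0$ to be the right-hand side divided by $s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the contribution of one group and then sum over groups.

\paragraph{1) One group.}
We have $k_*\le1+\log_M(T/n)$ and $\log_M63\le\delta$. Lemmas~\ref{lem:start} and~\ref{lem:key} thus give
\[
\sE_{\omega^{(k_*)}}(w_{T+1})\le(63M^q)^{k_*}V_0\le Cn^{-1/2}(T/n)^{q+\delta}.
\]
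The factor in~\eqref{eq:weights} is always at least $1/\Lambda$, and it equals $1$ when $\|u_k\|,\|u_k^i\|\le s$.
So $\omega_i^{(k_*)}\ge\Lambda^{-2B_0}$ whenever $B\le B_0$ and $B^i\le B_0$.
Since $B^i$ has the law of $B$, Lemma~\ref{lem:few} and Cauchy--Schwarz yield
\begin{equation}\label{eq:group}
\sum_{i\in I}\bar g_i\le2n\,\Prob(B>B_0)+L\Lambda^{B_0}\sqrt{n\,\sE_{\omega^{(k_*)}}(w_{T+1})}\le CT^{\delta/2}n^{1/4}(T/n)^{q/2}.
\end{equation}
After enlarging $C$, the final bound also holds for $1\le n<c^2\beta^2$, because $\bar g_i\le1$.

\paragraph{2) All groups.}
Partition $[T]$ into $\{1\}$ and the groups $I$ with $n=1,2,4,\dots$ smaller than $T$. To the part $\{1\}$ assign $n=1$.
By~\eqref{eq:gbar}, \eqref{eq:single} and~\eqref{eq:group}, the sum of $g_i$ over each part is at most $CT^{\delta/2}\min\{a_1,a_2,a_3\}$, where
\[
a_1=rn,\qquad a_2=(T/n)^q,\qquad a_3=n^{1/4}(T/n)^{q/2}.
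\]
A minimum is at most any weighted geometric mean. We choose the weights so that $n$ cancels:
\[
a_2^{\frac{1-2q}{1+2q}}a_3^{\frac{4q}{1+2q}}=T^{\frac q{1+2q}}\quad(q\le\tfrac12),\qquad
a_1^{\frac{2q-1}{2q+3}}a_3^{\frac4{2q+3}}=r^{\frac{2q-1}{2q+3}}T^{\frac{2q}{2q+3}}\quad(q>\tfrac12).
\]
There are at most $2+\log_2T\le CT^{\delta/2}$ parts, so the theorem follows from Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epochs}]
The last argument, with $1$ in place of $r$, shows that $\sum_{i\le m}\bar g_i\le Cm^{\kappa(q)+\delta}$ after the first pass.
A later step on a common example multiplies the distance between the two runs by at most $1+c\beta/t$.
Each of the $k-1$ later visits to the replaced example adds at most $2cL/m$.
Hence $\|D_iw_{km+1}\|\le k^{c\beta}(\|D_iw_{m+1}\|+2kcL/m)$.
By exchanging $z_i$ and $z_i'$ as before, the generalization error is at most
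\[
\frac1m\sum_{i=1}^m\E\min\{1,L\|D_iw_{km+1}\|\}\le\frac{k^{c\beta}}m\Big(\sum_{i=1}^m\bar g_i+2kcL^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
Smoothness and $\alpha_t\le1/\beta$ give
$R(w_{t+1})\le R(w_t)-\frac{\alpha_t}2\|\nabla R(w_t)\|^2+\frac{\alpha_t}2\|\xi_t\|^2$.
As $\sum_t\alpha_t\le\tau$, it follows that $\sum_t\alpha_t\|\nabla R(w_t)\|^2\le2(R(w_1)-R^\star)+\bar\sigma^2\tau$.
By Cauchy--Schwarz, the length of the trajectory is at most
\[
\sum_t\alpha_t\|\nabla R(w_t)\|+\bar\sigma\tau\le\sqrt{2\tau(R(w_1)-R^\star)}+2\bar\sigma\tau .
\]
Take $\sW$ to be the closed ball of this radius about $w_1$, and use that $\nabla^2R$ is $\rho$-Lipschitz.
\end{proof}

\subsection{Tightness}
The losses below make SGD record a group of examples, amplify the record, and finally assign a lower loss to the recorded examples.
We first show how a single loss can run several stages in succession, using one coordinate as a clock.

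\begin{lemma}\label{lem:clock}
Fix $q>0$, $\eta\in(0,1/2)$, $0<a\le\eta^2/32$, and closed intervals $J_1,\dots,J_k\subset[0,2]$ in increasing order, separated by gaps of at least $5\eta$.
The following holds for all $T$ large enough in terms of these data.
Let $h_1(v,z),\dots,h_k(v,z)$ be smooth in $v$, in any dimension, with $|h_l|\le a$, $\|\nabla h_l\|\le1/2$ and $\|\nabla^2h_l\|\le1$.
Then there is a $1$-Lipschitz, $1$-smooth loss $f\in[0,1]$ in the variable $w=(u,v)$, $u\in\R$, with $\|\nabla^3f\|\le1+\max_l\sup\|\nabla^3h_l\|$, such that on every data sequence SGD with $\alpha_t=q/t$ and $w_1=0$ satisfies
\[
v_{t+1}=v_t-\alpha_t\sum_l\pi_{l,t}\nabla h_l(v_t,z_t),\qquad
f(w_{T+1},z)=f_0+\sum_l\pi_{l,T+1}h_l(v_{T+1},z).
\]
Here $f_0$ and the numbers $\pi_{l,t}\in[0,1-\eta]$ do not depend on the test point $z$.
We have $\pi_{l,t}=1-\eta$ if $\log_Tt\in J_l$, and $\pi_{l,t}=0$ if $\log_Tt$ is farther than $3\eta$ from $J_l$.
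For $l<l'$, all times with $\pi_{l,t}>0$ precede all times with $\pi_{l',t}>0$.
\end{lemma}
\begin{proof}
Choose smooth functions $\psi_l:\R\to[0,1-\eta]$ with $|\psi_l'|\le2/\eta$ that equal $1-\eta$ within distance $\eta$ of $J_l$ and vanish beyond distance $2\eta$. Their supports are disjoint.
Choose a smooth $\psi_0:\R\to[1/4,3/4]$ whose derivative has compact support and equals $-1/8$ on $[0,2]$.
With $\ell=\sqrt{q\ln T/8}$, put
\[
f((u,v),z)=\psi_0(u/\ell)+\sum_{l=1}^k\psi_l(u/\ell)h_l(v,z)\in[0,1].
\]
Derivatives of order at most three that involve $u$ are $O(1/\ell)$, uniformly in the choice of the $h_l$.
Derivatives in $v$ alone are at most $1-\eta$ times those of a single $h_l$. This gives the regularity claims for large $T$.

Let $\vartheta_t=u_t/\ell$. As long as $\vartheta_t\in[0,2]$,
\[
\vartheta_{t+1}-\vartheta_t=\frac{1}{t\ln T}\Big(1-8\sum_l\psi_l'(\vartheta_t)h_l(v_t,z_t)\Big),
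\]
and the bracket is within $16a/\eta\le\eta/2$ of $1$.
Also $|\sum_{j<t}1/j-\ln t|\le1$.
By induction, for large $T$ and all $t\le T+1$, the sequence $\vartheta_t$ increases, stays in $[0,2]$, and satisfies $|\vartheta_t-\log_Tt|\le\eta$.
The numbers $\pi_{l,t}=\psi_l(\vartheta_t)$ then have the stated properties.
\end{proof}

The second ingredient is a smooth map into a unit sphere from which each input coordinate can be read off. For $\theta\in\R^N$ and $y\in(\R^2)^{\otimes N}$ let
\[
\phi(\theta)=\bigotimes_{j=1}^N(\cos\theta_j,\sin\theta_j),\qquad F(\theta,y)=\ip{\phi(\theta)}{y}\,e^{-\|y\|^2/2}.
\]
Let $P_j$ be the orthogonal projection that keeps only the second basis vector in the $j$-th factor.
Then $\|\phi(\theta)\|=1$, $\|P_j\phi(\theta)\|=|\sin\theta_j|$, and $|F|\le1$.

\begin{lemma}\label{lem:feature}
The derivatives of $F$ of orders one to three are bounded in norm by an absolute constant $C_0$, independent of $N$.
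At $y=b\,\phi(\theta)$ with $b\in\R$, we have $\nabla_\theta F=0$ and $\nabla_yF=(1-b^2)e^{-b^2/2}\phi(\theta)$.
\end{lemma}
\begin{proof}
Fix $h\in\R^N$ and let $X=\sum_j\pm h_j$ with independent uniform signs. Then
\[
\ip{\phi(\theta+th)}{\phi(\theta+t'h)}=\prod_j\cos((t-t')h_j)=\E\cos((t-t')X).
\]
Differentiating $k$ times in each of $t$ and $t'$ at zero gives $\|\partial_h^k\phi\|^2=\E X^{2k}\le15\|h\|^{2k}$ for $k\le3$.
By the Leibniz rule, the first three derivatives of $F$ along any unit direction are bounded by a fixed polynomial in $\|y\|$ times $e^{-\|y\|^2/2}$. Polarization gives $C_0$.
The gradient formulas follow by direct computation, using $\ip{\partial_j\phi}{\phi}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three constructions, indexed by $p\in\{1,2,3\}$.
Fix $0<\mu<2q/(2q+p)$. We show that for every sufficiently small $\eta>0$ and all large $T$,
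\begin{equation}\label{eq:goal}
m\,\epsilon(\sD,0)\ge T^{\mu/2-3\eta}\quad(p=1),\qquad m\,\epsilon(\sD,0)\ge T^{\mu-13\eta}\quad(p=2,3),
\end{equation}
and that for $p=1,3$ the third derivative of the loss is bounded independently of $T$.
Take $\mu$ close to its upper limit and $\eta$ small. By~\eqref{eq:kappa}, the cases $p=1$ and $p=3$ then give (a), and $p=2$ gives (b).
Below, $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $T$ or $m$.

\paragraph{1) Construction.}
Let $q'=q(1-\eta)^2$. Take $\eta$ so small that $8\eta\le\mu$ and $\mu(1+\frac p{2q'})+24\eta\le1$. Put
\[
a=\min\Big\{\frac{\eta^2}{32},\frac1{2C_0}\Big\},\qquad n=T^\mu,\qquad K=\sqrt n\,T^{-4\eta}\ge1,\qquad N=T^3 .
\]
Let $\sD$ be uniform on $[N]$. Let $v=(x,y)$ with $x\in\R^N$ and $y\in(\R^2)^{\otimes N}$, where $y$ is omitted if $p=1$. We write $x[z]$ for the $z$-th coordinate of $x$.

On any Euclidean space let $U(x)=a\,e^{-\|x\|^2/(2a)}$.
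Then $\|\nabla U\|\le\sqrt a$, the Hessian $e^{-\|x\|^2/(2a)}(xx^\top/a-I)$ has norm at most $1$, and $\|\nabla^3U\|=O(a^{-1/2})$ in every dimension.
Apply Lemma~\ref{lem:clock} to the following stages.
\begin{center}
\begin{tabular}{lll}
\toprule
Stage & Function & Length of the interval\\
\midrule
write & $-a\sin x[z]$ & $\eta$\\
amplify $x$ & $U(x)$ & $\mu/(2q')+\eta$\\
encode (only $p=2,3$) & $-aK^{-p}F(Kx,Ky)$ & $\eta$\\
amplify $y$ (only $p=2,3$) & $U(y)$ & $(p-1)\mu/(2q')+\eta$\\
read & $-a\sin x[z]$ if $p=1$, otherwise $U(P_zy)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The first interval starts at $\mu$, the last is $[1,2]$, and each of the others starts $5\eta$ after its predecessor ends.
By the choice of $\eta$, the last gap is at least $5\eta$ too.
The $j$-th derivative of the encoding function has norm at most $C_0aK^{j-p}\le1/2$ for $1\le j\le p$.
So Lemma~\ref{lem:clock} applies, and for $p=1,3$ it gives a $\rho$ that does not depend on $T$.
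Since $f$ is $1$-Lipschitz, every iterate has norm at most $q(1+\ln T)$.

In steps 2) to 5) we assume that $z_1,\dots,z_T$ are distinct.

\paragraph{2) Writing.}
In the first stage, step $t$ changes only $x[z_t]$, from $0$ to $a\alpha_t\pi_{1,t}$. This value vanishes unless $t\ge nT^{-3\eta}$.
Call $z_t$ \emph{marked} if $n\le t\le2n$. For large $T$ there are at least $n/2$ marked examples, and $\pi_{1,t}=1-\eta$ for each of them.
At the end of the stage,
\[
0\le x[z]\lesssim\frac{T^{3\eta}}n\ \text{ for all }z,\qquad
x[z]\gtrsim\frac1n\ \text{ for marked }z,\qquad
\frac1{\sqrt n}\lesssim\|x\|\lesssim\frac{T^{3\eta/2}}{\sqrt n}.
\]
The last bound uses $\sum_{t\ge nT^{-3\eta}}t^{-2}\lesssim T^{3\eta}/n$.

\paragraph{3) Amplification.}
Each step of the second stage multiplies $x$ by the scalar $1+\alpha_t\pi_{2,t}e^{-\|x\|^2/(2a)}\ge1$.
We claim that the stage ends with $\|x\|^2\ge2a\eta$.
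Otherwise $\|x\|^2<2a\eta$ throughout, so the multiplier is at least $1+q'/t$ whenever $\log_Tt\in J_2$.
The product of these multipliers is $\gtrsim T^{q'|J_2|}=\sqrt n\,T^{q'\eta}$.
Then $\|x\|\gtrsim T^{q'\eta}$, a contradiction for large $T$.

The direction of $x$ is unchanged and $1\lesssim\|x\|\lesssim\ln T$. So for large $T$ the stage ends with
\begin{equation}\label{eq:coords}
0\le Kx[z]\le1\ \text{ for all }z,\qquad Kx[z]\ge T^{-6\eta}\ \text{ for marked }z .
\end{equation}

\paragraph{4) Encoding ($p=2,3$).}
This stage starts with $y=0$.
By Lemma~\ref{lem:feature} and induction, $x$ does not move and $Ky=b\,\phi(Kx)$, where the scalar $b$ is updated by
\[
b\leftarrow b+a\alpha_t\pi_{3,t}K^{2-p}(1-b^2)e^{-b^2/2}.
\]
For large $T$ we have $a\alpha_t\le1/2$ during the stage, so $b$ is non-decreasing and stays in $[0,1]$.
While $b\le1/2$ and $\log_Tt\in J_3$, the increment is $\gtrsim K^{2-p}/t$. The sum of $1/t$ over $\log_Tt\in J_3$ tends to infinity with $T$.
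Hence the stage ends with $b\ge K^{2-p}/2$, and so
\[
\|y\|\ge\tfrac12K^{1-p}\ge\tfrac12n^{-(p-1)/2}.
\]
Since $T^{q'|J_4|}=n^{(p-1)/2}T^{q'\eta}$, the argument of step 3) applies to the fourth stage.
It ends with $y=\|y\|\phi(Kx)$ and $\|y\|^2\ge2a\eta$.

\paragraph{5) Reading.}
For $p=1$, the last stage only writes values in $[0,1]$ into the coordinates of the new examples it sees.
For $p=2,3$, each example seen in the last stage has $x[z_t]=0$, hence $P_{z_t}y=0$, and $v$ does not move.
In all cases $f(w_{T+1},z)=f_1-\varphi(z)$, where $f_1$ does not depend on $z$ and
\[
\varphi(z)=(1-\eta)a\cdot
\begin{cases}
\sin x[z]&(p=1),\\
1-\exp\big(-\|y\|^2\sin^2(Kx[z])/(2a)\big)&(p=2,3).
\end{cases}
\]
The function $\varphi$ is non-negative and vanishes outside $\{z_1,\dots,z_T\}$. Therefore
\[
\sum_{t=1}^T\big(R(w_{T+1})-f(w_{T+1},z_t)\big)=\Big(1-\frac TN\Big)\sum_{z\in[N]}\varphi(z)\gtrsim
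\begin{cases}
\sqrt n\,T^{-2\eta}&(p=1),\\
n\,T^{-12\eta}&(p=2,3),
\end{cases}
\]
where we kept only the marked examples and used~\eqref{eq:coords}.

\paragraph{6) Expectation.}
The examples fail to be distinct with probability at most $T^2/N=1/T$, and the left-hand side above is always at least $-T$.
That event thus contributes at least $-1$ to its expectation.
By Lemma~\ref{lem:reduce} the expectation equals $m\,\epsilon(\sD,0)$, which proves~\eqref{eq:goal} for large $T$.
\end{proof}

\end{document}
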